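# One Square Root per Uncoupled Propensity Head: Sharp Worst-Case Limits on Training Nested Regressions with a Single Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment-effect estimators that use post-treatment surrogates need nested regressions, in which one prediction is the target of another. The shared network SIRNET fits them by stop-gradient updates, and its guarantee assumes that two separate optimization gaps are small. We determine what can be guaranteed by minimizing one average of per-unit losses instead.

Fix the number of stages, and assume overlap and light-tailed outcomes. Let $\rho$ be the accuracy allowed by the approximation error and entropy of the model class. Call a propensity head *uncoupled* if no term of the loss involves both it and a regression head. If $m$ later propensity heads are uncoupled, the best error guarantee for a regression, in the worst case over laws and model classes, is of order $\rho^{1/2^m}$. The lower bound requires no regularity of the loss and holds on a finite class to which the loss may be tailored. With $T$ stages and no propensity heads, the error can be of order $n^{-1/2^T}$ even though the class contains the truth.

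Explicit losses attain the bound for every $m$. For SIRNET, coupling the labeling head gives efficient estimation under the original smoothness condition with a single optimization gap. The lower bounds concern loss minimization and do not cover staged or stop-gradient algorithms.

## 1 Introduction

**Background.** A trial may record a scan for every participant soon after treatment but obtain the final outcome for only some of them. The efficient score then uses four nuisance functions (Kallus and Mao, 2025): a treatment propensity $e$, a labeling propensity $r$, an outcome regression $\tilde\mu$, and a marginal regression $\mu$. The first three have observed labels. The fourth is a conditional mean of $\tilde\mu$ and has none.

Shi and Lyu (2026) fit all four with one shared network, SIRNET, training $\mu$ against a detached copy of $\tilde\mu$. They prove efficiency when a composite smoothness index $s$ exceeds $1/2$ and two optimization gaps are small, one for the supervised heads and one for the marginal heads. They point out that minimizing their objective does not control either gap.

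A natural improvement would replace both conditions by near-minimization of a single objective. One could reweight the terms, replace the squared errors, add penalties, or tune the loss to the architecture. The same question arises whenever a validation loss selects among fitted networks. We find exactly how much such changes can achieve.

**Contributions.** We allow any fixed number of stages and measure a model class by its approximation error and entropy, as Shi and Lyu do.

1. Every loss that leaves $m\ge1$ later propensity heads uncoupled can incur regression error of order $\rho^{1/2^m}$ on a class of accuracy $\rho$. One finite class defeats all such losses (Theorem 1).
2. Explicit losses attain this rate for every choice of uncoupled heads, under overlap and a moment condition (Theorem 2).
3. The resulting worst-case remainder of the cross-fitted orthogonal estimator is $\rho^{1+1/2^m}$, which is sharp for $m\ge1$ (Theorem 3). When $\rho=n^{-s/(2s+1)}$, the threshold for a root-$n$ guarantee is $s=2^{m-1}$.

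Thus, for arguments based on approximation and entropy, a single objective that keeps SIRNET's labeling head in a separate term raises the threshold from $1/2$ to $1$. Coupling that head restores $1/2$ (Corollary 4).

## 2 Related Work

**Surrogates and nested regressions.** The surrogate functional is a two-stage case of the iterated regression of Bang and Robins (2005). Luedtke et al. (2017) and Rotnitzky et al. (2017) fit such regressions in sequence using doubly robust pseudo-outcomes. Foster and Syrgkanis (2023) give a general theory of two-step learning with orthogonal losses. Our upper bound borrows these pseudo-outcomes and their product-bias identity, but minimizes over all heads at once.

**Joint training with generated targets.** Differentiating through a generated target biases the squared residual, a difficulty known in reinforcement learning as double sampling (Baird, 1995). Remedies include min–max objectives (Antos et al., 2008), losses on pairs of observations (Feng et al., 2019), and detached targets (Ma et al., 2025). Dragonnet couples a propensity head to an outcome head in a one-stage problem (Shi et al., 2019). Asiyabi et al. (2026) report that removing stop-gradients from their augmented loss makes the heads collapse.

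**Existence of proper losses.** The closest negative results come from elicitation theory. Frongillo and Kash (2015) showed that a vector of statistics can have convex level sets and still admit no strictly proper loss. Their example is bilinear, like a two-stage regression. Fissler and Hoga (2024) exhibited risk measures that can be elicited in sequence but not jointly. These results concern exact propriety. They give no rate, and they leave open whether losses that change with $n$ could be as good as proper ones. To our knowledge, no sharp rate over all losses was known for nested regressions. Our proof sums loss comparisons until they cancel, an idea that goes back to cyclic monotonicity (Rochet, 1987).

## 3 Setup and Methodology Foundation

### 3.1 Setup

Each of $n$ i.i.d. units passes through $T\ge2$ stages. At stage $t$ we record a variable $S_t$ and then an indicator $R_t$ that the unit continues, for example by receiving the treatment of interest or by remaining under observation. Put
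$$Z_t=(S_1,\dots,S_t),\qquad I_0=1,\qquad I_t=R_1\cdots R_t.$$
We observe $(S_t,R_t)$ when $I_{t-1}=1$, and the outcome $Y$ when $I_T=1$. With $Q_{T+1}=Y$, the propensities and nested regressions are
$$\pi_t(Z_t)=\Pr(R_t=1\mid Z_t,I_{t-1}=1),\qquad Q_t(Z_t)=\mathbb E[Q_{t+1}\mid Z_t,I_t=1].$$
Under sequential ignorability, $\theta=\mathbb E Q_1$ is the mean outcome had every unit continued. Fix $0<\epsilon\le1/4$ and $\kappa\ge3$.

**Assumption 1 (Overlap).** $\pi_t\ge\epsilon$ for all $t$.

**Assumption 2 (Outcome scale).** $|Q_T|\le1$ and $\mathbb E[e^{|Y|}\mid Z_T,I_T=1]\le\kappa$.

After rescaling, Assumption 2 covers a bounded regression with sub-Gaussian residuals. Our lower bounds use only binary outcomes and propensities in $[2/5,2/3]$.

### 3.2 Methodological Foundation: Pseudo-Outcomes and the Orthogonal Score

A *candidate* $a=(q,p)$ consists of regression heads $q_t(Z_t)\in[-1,1]$ and propensity heads $p_t(Z_t)\in[\epsilon,1]$. The truth is $a_0=(Q,\pi)$. Define
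$$\|f\|_t^2=\mathbb E[I_{t-1}f(Z_t)^2],\qquad d(a)^2=\sum_{t=1}^T\big(\|q_t-Q_t\|_t^2+\|p_t-\pi_t\|_t^2\big).$$
For $J\subseteq\{2,\dots,T\}$, set $U^J_{T+1}=Y$ and
$$U_t^J=\begin{cases}q_t,&t\in J,\\ q_t+\dfrac{R_t}{p_t}\,(U^J_{t+1}-q_t),&t\notin J.\end{cases}\tag{1}$$
The usual orthogonal score for $\theta$ is $U_1^{\emptyset}-\theta$. We write $\psi$ for its value at $a_0$.

## 4 Joint Training

### 4.1 Sieves and Losses

A *sieve* $\mathcal A$ is any set of candidates. Because heads may share parameters, it need not be a product of separate classes. Let $\mathcal N$ be the smallest size of a subset of $\mathcal A$ that is $1/n$-dense in the sup norm over all heads. For $\rho\in(0,1]$ and $\alpha\in(0,1)$, the sieve is *$\rho$-accurate at level $\alpha$* if
$$d(a)\le\rho\ \text{ for some }a\in\mathcal A,\qquad\text{and}\qquad \log(4\mathcal N/\alpha)\le n\rho^2.$$

A *loss* is any real-valued function $\ell(o;a)$ of one observation and one candidate. It may use the heads as entire functions and may include penalties. It may depend on $n$, $\rho$ and $\mathcal A$, but not on the sample or the unknown law. Writing $P_n$ for the sample average, the *gap* of a fit $\hat a\in\mathcal A$ is $P_n\ell(\hat a)-\inf_{\mathcal A}P_n\ell$.

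A loss is *$J$-uncoupled* if it can be written as
$$\ell(o;a)=\ell_1\big(o;\,q,\,(p_t)_{t\notin J}\big)+\ell_2(o;\,p).\tag{2}$$
Every loss that uses only regression heads has this form with $J=\{2,\dots,T\}$. The number of uncoupled heads after stage $t$ is
$$m_t=|J\cap\{t+1,\dots,T\}|.$$

### 4.2 Training Objective

Our upper bound uses the $J$-uncoupled loss
$$\ell^J=\sum_{t=1}^TI_{t-1}(R_t-p_t)^2+\sum_{t=1}^T\lambda_tI_t\big(q_t^2-2q_tU^J_{t+1}\big),\tag{3}$$
where
$$\eta_t=\rho^{1/2^{m_t}},\qquad\lambda_t=\beta^{T+1-t}\rho^2/\eta_t^2,\qquad\beta=\epsilon^{T+1}/(2T).$$
Nothing is detached. The second sum is a squared error with the term $(U^J_{t+1})^2$ removed, since that term would reward later heads for shrinking the target. When $J=\emptyset$, the loss does not depend on $\rho$.

### 4.3 Theoretical Guarantees

**Theorem 1 (Lower bound for every uncoupled loss).** Fix $T$, $J$ and a stage $t$ with $m_t\ge1$. There are constants $c,C>0$, depending only on $T$, with the following property. Call a candidate *bad* if
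$$\|q_t-Q_t\|_t\ge c\,\rho^{1/2^{m_t}}.$$
For every $0<\rho\le c$ there is a sieve $\mathcal A$, on a finite sample space and with at most $C\rho^{-4}$ candidates, such that every $J$-uncoupled loss admits laws $P$ and $P^\circ$ satisfying Assumptions 1–2 for which, whenever $n\ge C$:

- **(a)** Under $P$, some candidate has $d(a)\le\rho$, yet a bad candidate minimizes $P\ell$ over $\mathcal A$. With probability at least $2/5$, a bad candidate minimizes $P_n\ell$.
- **(b)** Under $P^\circ$, the truth belongs to $\mathcal A$. With probability at least $e^{-n\rho^2}/7$, a bad candidate minimizes $P_n\ell$.

Both statements also hold for a two-candidate subset of $\mathcal A$ that depends on the loss.

Take $t=1$, $J=\{2,\dots,T\}$ and $\rho=n^{-1/2}$. Part (b) then gives error of order $n^{-1/2^T}$ with constant probability, even in a choice between two candidates of which one is exactly right.

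In the construction, each regression is a point on a circle. Rotating one regression by an angle $\phi$ has a cost of order $\phi^2$. That cost is recovered by rotating the next regression by about $\phi^2$, in a direction recorded only by the uncoupled propensity. After $m$ links the angle is about $\phi^{2^m}$, and it is hidden once it falls below $\rho$.

**Theorem 2 (Matching upper bound).** Let Assumptions 1–2 hold, and let $\mathcal A$ be $\rho$-accurate at level $\alpha$. With probability at least $1-\alpha$, every $\hat a\in\mathcal A$ whose gap for (3) is at most $\rho^2$ satisfies, for all $t$,
$$\|\hat p_t-\pi_t\|_t\le C\rho,\qquad\|\hat q_t-Q_t\|_t\le C\rho^{1/2^{m_t}}.$$
Here $C$ depends only on $T,\epsilon,\kappa$. Moreover, $\ell^\emptyset$ is strictly proper: $P\ell^\emptyset(a)-P\ell^\emptyset(a_0)\ge d(a)^2/C$ for every candidate.

The two-candidate sieve of Theorem 1(a) is $\rho$-accurate whenever $n\rho^2\ge\log(8/\alpha)$, so the bounds agree up to constants. The full sieve of Theorem 1, which is chosen before the loss, is $\rho$-accurate once $n\rho^2\ge C\log(n/\alpha)$.

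### 4.4 Estimation and Inference

Split the sample into a fixed number $K\ge2$ of nearly equal folds. Let $\hat\theta$ be the sample average of $U_1^\emptyset$, evaluated for each unit at the candidate fitted without that unit's fold.

**Theorem 3 (Orthogonal estimation).** Let $m=|J|$ and $\rho_n\to0$.

**(a)** Let Assumptions 1–2 hold. Suppose that on each training sample the sieve is $\rho_n$-accurate at a level $\alpha_n\to0$, and that the gap for (3) is at most $\rho_n^2$ with probability tending to one. Then
$$\hat\theta-\theta=P_n\psi+O_P\big(\rho_n^{1+1/2^m}\big)+o_P(n^{-1/2}).$$

**(b)** Suppose $m\ge1$ and $\sqrt n\,\rho_n^{1+1/2^m}\to\infty$. For every sequence of $J$-uncoupled losses there are laws satisfying Assumptions 1–2, two-candidate sieves that are $\rho_n$-accurate at levels tending to zero, and exact empirical minimizers such that, for all large $n$,
$$\Pr\big(|\hat\theta-\theta|\ge c\,\rho_n^{1+1/2^m}\big)\ge1/3.$$

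In part (b) the sieve is chosen after the loss. For $\rho_n=n^{-s/(2s+1)}$, the results give the following worst-case guarantees.

| Uncoupled heads | Error of $\hat q_1$ | Remainder of $\hat\theta$ | Root-$n$ guarantee |
|---|---|---|---|
| $0$ | $\rho$ | $\rho^2$ | $s>1/2$ |
| $1$ | $\rho^{1/2}$ | $\rho^{3/2}$ | $s>1$ |
| $m$ | $\rho^{1/2^m}$ | $\rho^{1+1/2^m}$ | $s>2^{m-1}$ |

For $m\ge1$ and $s<2^{m-1}$, no sequence of $J$-uncoupled losses gives a root-$n$ guarantee over all such sieves.

## 5 Application: SIRNET

In the surrogate problem we observe covariates $X$, treatment $W$, a surrogate $S$, a labeling indicator $R$, and $RY$. Arm $w$ corresponds to $T=2$ with
$$(S_1,R_1,S_2,R_2)=(X,\mathbf 1\{W=w\},S,R),\qquad(p_1,p_2,q_1,q_2)=(e_w,r_w,\mu_w,\tilde\mu_w),$$
where $e_1=e$ and $e_0=1-e$. The average treatment effect $\tau$ is the difference between the two values of $\theta$. Theorems 1–3 carry over to the two-arm problem (Appendix A.6).

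SIRNET's objective is $\{2\}$-uncoupled once the stop-gradient is removed and its sample-count normalizers are replaced by constants. So is any modification that keeps $r$ out of the terms containing regression heads. None of these can beat the second row of the table.

The first row is attained by summing the following loss over $w\in\{0,1\}$, with $\beta=\epsilon^3/4$:
$$
\begin{aligned}
(\mathbf 1\{W=w\}-e_w)^2+\mathbf 1\{W=w\}\Big[&(R-r_w)^2+\beta R(Y-\tilde\mu_w)^2\\
&+\beta^2\Big\{\mu_w^2-2\mu_w\Big(\tilde\mu_w+\frac{R(Y-\tilde\mu_w)}{r_w}\Big)\Big\}\Big].
\end{aligned}\tag{4}
$$

**Corollary 4.** Adopt the assumptions and ReLU sieve of the learned-encoder rate theorem of Shi and Lyu (2026, Appendix C), with composite smoothness $s>1/2$. Scale the outcome so that the regression heads lie in $[-1,1]$, and take $\epsilon$ no larger than their probability clipping level. If each training-fold fit has gap $o_P(n^{-1/2})$ for (4), then
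$$\sqrt n(\hat\tau-\tau)\rightsquigarrow N(0,V^*),$$
where $V^*$ is the efficiency bound of Kallus and Mao.

This single gap refers to the objective actually being minimized, so an exact minimizer satisfies the condition automatically.

## 6 Discussion

**Summary.** For single-loss training of nested regressions, each propensity head left uncoupled costs exactly one square root in the worst-case rate. The pseudo-outcome that removes first-order bias from the final estimator also prevents this cost during training.

**Future directions.** The constants deteriorate rapidly with $T$, and their best dependence on $T$ and on overlap remains open. It would also be useful to know which architectures are flexible enough to escape the lower bound without coupling.

**Limitations.** The lower bounds use constructed sieves with shared parameters. They do not show that SIRNET's full ReLU sieve fails. They do not cover staged fitting, stop-gradient dynamics, min–max objectives, pairwise losses, or losses built from a pilot estimate. The upper bounds assume near-minimization and do not show that gradient descent achieves it. The weights in (3) are conservative, and we report no experiments.

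## Appendix A: Technical Results and Proofs

Constants $c,C$ may change from line to line. They never depend on $n$, $\rho$, the sieve, or the loss.

### A.1 Construction of the hard laws

Write $m=m_t$ and $t_0=t$, and let $t_1<\dots<t_m$ be the elements of $J$ after $t$. All other stages are *idle*: the recorded variable is constant and continuation is decided by a fair coin. Put $L=2^m$, $\gamma=1/28$ and $\mathcal V=\{(\pm1,0),(0,\pm1)\}$.

**An affine family.** At stage $t_0$ we record a uniform label $(k,l)\in\{0,1\}\times\{1,\dots,L\}$ and an independent uniform $V_0\in\mathcal V$. The indicator $R_{t_0}$ is a fair coin.

Each label has its own parameters: $2\times2$ matrices $A_1,\dots,A_m$ of operator norm at most $14$, and a vector $b\in\mathbb R^2$ with $|b|\le1$. We suppress the label in the notation. At stage $t_j$, $j\ge1$, we record $V_j\in\mathcal V$, with conditional probabilities given the past
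$$\Pr(V_j=v,R_{t_j}=1)=\tfrac18,\qquad\Pr(V_j=v,R_{t_j}=0)=\tfrac18\big(1+\gamma V_{j-1}^\top A_jv\big).$$
When $I_T=1$, the outcome equals $y\in\{\pm1\}$ with probability $(1+\gamma y\,V_m^\top b)/2$.

Every propensity is $1/2$, except
$$\pi_{t_j}=1/(2+\gamma V_{j-1}^\top A_jV_j)\in[2/5,2/3],\qquad j\ge1.$$
Assumptions 1–2 hold, and each possible observation has probability at least some $c_*>0$ depending only on $T$.

The probabilities of continuing with a given $V_j$ do not involve the parameters. In the probability of an observation, therefore, only the last factor can involve them. **The law is jointly affine in $(A_1,\dots,A_m,b)$.**

The conditional mean of $V_j$ given the past is $(\gamma/4)A_j^\top V_{j-1}$. Backward induction gives
$$Q_{t_j}=c_jV_j^\top A_{j+1}\cdots A_mb,\qquad c_j=\gamma(\gamma/4)^{m-j}.\tag{5}$$
An idle stage after $t_0$ has the regression of the preceding stage. The regressions before $t_0$ are zero.

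**Rotating candidates.** Take an integer $N\ge8$ and put $M=N^L$. For label $(k,l)$, define
$$\phi_0=2\pi/N^l,\qquad\phi_j=2\pi/N^{2^j}\quad(1\le j\le m).$$
Let $g=(g_0,g_1)\in(\mathbb Z/M\mathbb Z)^2$ and $\sigma=(\sigma_0,\sigma_1)\in\{\pm1\}^2$, with subscripts read modulo 2. Let $u_j(g)$ be the unit vector at angle $\phi_jg_{k+j}$, and let $u_j^\perp(g)$ be its rotation by $\pi/2$. These are well defined because $M\phi_j$ is a multiple of $2\pi$.

Define $q^g_{t_j}=c_jV_j^\top u_j(g)$. At idle stages $q^g$ copies the preceding head, and it is zero before $t_0$. For $1\le j\le m$, set
$$\zeta_j=\frac{1/\cos\phi_{j-1}-\cos\phi_j}{\sin\phi_j}.$$
All the angles lie in $(0,\pi/4]$, where $1/\cos\phi\le1+\phi^2$ and $\sin\phi\ge\phi/2$. Also $\phi_{j-1}^2\le2\pi\phi_j$ and $\phi_j\le 2\pi/64$. Hence $0\le\zeta_j\le4\pi+\phi_j\le13$.

Let $P_{g,\sigma}$ be the law with parameters
$$A_j(g,\sigma)=u_{j-1}(g)\big\{u_j(g)+\zeta_j\sigma_{k+j}u_j^\perp(g)\big\}^\top,\qquad b(g,\sigma)=\frac{u_m(g)+u_m(g+\sigma)}2.$$
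Let $P^\circ_{g,\sigma}$ have the same matrices and $b=u_m(g)$. These two laws have the same propensities.

### A.2 Collection of technical lemmas and proofs

**Lemma 5 (Accuracy and separation).**

1. Under $P^\circ_{g,\sigma}$, $Q=q^g$. Under $P_{g,\sigma}$, $\max_s\|Q_s-q^g_s\|_\infty\le C/M$.
2. $\chi^2(P_{g,\sigma}\|P^\circ_{g,\sigma})\le C/M^2$.
3. If $g\ne g'$, then $\|q_t^g-q_t^{g'}\|_t\ge c/N$ under every law in the family.

*Proof.* We have $A_ju_j(g)=u_{j-1}(g)$ and $|b(g,\sigma)-u_m(g)|\le\phi_m/2=\pi/M$. Part 1 follows from (5). Part 2 follows because the probabilities under the two laws differ by at most $C/M$ and are at least $c_*$.

For part 3, choose $k$ such that $g_k-g_k'\equiv h$ with $0<h<N^L$. Let $l\le L$ be the least positive integer with $N^l\nmid h$. Then $h=N^{l-1}h'$ with $N\nmid h'$. On label $(k,l)$, the angle between $u_0(g)$ and $u_0(g')$ is $2\pi h'/N$, so their distance is at least $2\sin(\pi/N)$. This label is reached with probability at least $2^{-T}/(2L)$, and $\mathbb E V_0V_0^\top$ is half the identity. ∎

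**Lemma 6 (Balance).** For every $g$,
$$\sum_\sigma P_{g,\sigma}=\sum_\sigma P_{g-\sigma,\sigma}.$$

*Proof.* Since the law is affine, it suffices to compare the average parameters for each label. Let $\sigma$ be uniform, and abbreviate $u_j=u_j(g)$.

The averages of $b(g,\sigma)$ and $b(g-\sigma,\sigma)$ agree because $\sigma$ and $-\sigma$ have the same law. The average of $A_j(g,\sigma)$ is $u_{j-1}u_j^\top$.

The two factors of $A_j(g-\sigma,\sigma)$ depend on $\sigma_{k+j-1}$ and on $z=\sigma_{k+j}$, respectively, so they are independent. The first has mean $\cos\phi_{j-1}\,u_{j-1}$. For the second,
$$u_j(g-\sigma)=\cos\phi_j\,u_j-z\sin\phi_j\,u_j^\perp,\qquad u_j^\perp(g-\sigma)=\cos\phi_j\,u_j^\perp+z\sin\phi_j\,u_j.$$
Its mean is therefore $(\cos\phi_j+\zeta_j\sin\phi_j)u_j=u_j/\cos\phi_{j-1}$. The product of the two means is again $u_{j-1}u_j^\top$. ∎

The next two lemmas hold for any law satisfying Assumptions 1–2 and any candidate. Write
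$$x_s=\|q_s-Q_s\|_s,\qquad y_s=\|p_s-\pi_s\|_s,\qquad D(a)=\sum_{s=1}^T(y_s^2+\lambda_sx_s^2).$$
For $0\le t\le T$, let $t^+$ be the first element of $J$ after $t$. If there is none, put $t^+=T+1$ and $x_{T+1}=0$. With $Z_0$ constant and $Q_0=\theta$, define
$$B_t=\mathbb E[U^J_{t+1}\mid Z_t,I_t=1]-Q_t.$$

**Lemma 7 (Pseudo-outcome bias).**
$$\mathbb E[I_t|B_t|]\le\epsilon^{-T}\Big(\sum_{t<s<t^+}x_sy_s+x_{t^+}\Big).$$

*Proof.* We have $B_T=0$. By (1), $B_{s-1}$ is the conditional mean, given $Z_{s-1}$ and $I_{s-1}=1$, of
$$\begin{cases}q_s-Q_s,&s\in J,\\(1-\pi_s/p_s)(q_s-Q_s)+(\pi_s/p_s)B_s,&s\notin J.\end{cases}\tag{6}$$
Put $\omega_s=\mathbb E[I_s|B_s|]=\mathbb E[I_{s-1}\pi_s|B_s|]$. Cauchy–Schwarz gives $\omega_{s-1}\le x_s$ in the first case and $\omega_{s-1}\le\epsilon^{-1}(x_sy_s+\omega_s)$ in the second. Iterating from $s=t+1$ proves the claim. ∎

**Lemma 8 (Excess risk).** Let $\mathcal E(a)=P\ell^J(a)-P\ell^J(a_0)$. Then
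$$\tfrac\epsilon2D(a)-\rho^2\le\mathcal E(a)\le2D(a)+\rho^2.$$
If $J=\emptyset$, the terms $\rho^2$ can be omitted.

*Proof.* Every $B_t$ vanishes at $a_0$. Expanding the squares gives
$$\mathcal E(a)=\sum_ty_t^2+\sum_t\lambda_t\mathbb E[I_t(q_t-Q_t)^2]-2\sum_t\lambda_t\mathbb E[I_tq_tB_t].$$
By overlap, the first two sums together lie between $\epsilon D(a)$ and $D(a)$.

Because $\eta_t$ is nonincreasing in $t$ and at least $\rho$, we have $\lambda_t\le\beta\lambda_s$ for $t<s$, and $\lambda_s\le1$. Thus, for $t<s<t^+$,
$$2\lambda_tx_sy_s\le\beta(\lambda_sx_s^2+y_s^2).$$
For $s=t^+\le T$ we have $\eta_s=\eta_t^2$, which gives the stronger bound $\lambda_t\le\beta\lambda_s\eta_s$. Hence
$$2\lambda_tx_s\le\beta\lambda_s(x_s^2+\eta_s^2)\le\beta(\lambda_sx_s^2+\rho^2).$$
By Lemma 7 and $|q_t|\le1$, the last term of $\mathcal E(a)$ has absolute value at most
$$T\epsilon^{-T}\beta\{D(a)+\rho^2\}=\tfrac\epsilon2\{D(a)+\rho^2\}.$$
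The case $t^+\le T$ does not occur when $J=\emptyset$. ∎

### A.3 Proof of Theorem 1

Take $N=\lceil(C_1/\rho)^{1/L}\rceil$ with $C_1$ large. Let $\Pi$ be the set of propensity tuples of the laws $P_{g,\sigma}$, and put $\mathcal A=\{q^g\}_g\times\Pi$. Then $|\mathcal A|\le4M^4\le C\rho^{-4}$.

By Lemma 5, the candidate $(q^g,\pi)$ is the truth under $P^\circ_{g,\sigma}$ and has $d\le\rho$ under $P_{g,\sigma}$. The $\chi^2$-divergence between these laws is at most $\rho^2$. Since $M\ge N^2$, every $g'\ne g$ satisfies, under both laws and for small $\rho$,
$$\|q_t^{g'}-Q_t\|_t\ge c/N-C/M\ge c'\rho^{1/L}.\tag{7}$$
So every candidate with index $g'\neq g$ is bad.

Now fix a loss of the form (2). All members of $\Pi$ have $p_s=1/2$ for $s\notin J$. On $\mathcal A$, the term $\ell_1$ is therefore a function $F_g(o)$ of the index and the observation alone. Lemma 6 gives
$$\sum_{g,\sigma}P_{g,\sigma}(F_{g+\sigma}-F_g)=\sum_g\Big(\sum_\sigma P_{g-\sigma,\sigma}-\sum_\sigma P_{g,\sigma}\Big)F_g=0.$$
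Hence, for some $(g,\sigma)$, the law $P=P_{g,\sigma}$ and the function $\Delta=F_{g+\sigma}-F_g$ satisfy $P\Delta\le0$.

Minimization over $\mathcal A$ separates into minimization over the index and over $\Pi$. Since $P\Delta\le0$, some population minimizer has an index other than $g$, and it is bad by (7). The same holds for empirical minimizers on the event $E=\{P_n\Delta\le0\}$.

If $\Delta$ is constant, $E$ is certain. Otherwise $|\Delta-P\Delta|\le\operatorname{sd}(\Delta)/\sqrt{c_*}$, because every observation has probability at least $c_*$. The Berry–Esseen theorem then gives
$$P^n(E)\ge\tfrac12-(nc_*)^{-1/2}\ge\tfrac25\qquad(n\ge C).\tag{8}$$
This proves (a). For $P^\circ=P^\circ_{g,\sigma}$, Cauchy–Schwarz yields
$$P^n(E)^2\le\{1+\chi^2(P\|P^\circ)\}^n\,(P^\circ)^n(E)\le e^{n\rho^2}(P^\circ)^n(E),$$
which proves (b). Both arguments apply to the subset $\{(q^g,\pi),(q^{g+\sigma},\pi)\}$. ∎

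The empirical statements do not depend on ties unless $\Delta\equiv0$. In all other cases (8) holds for $\{P_n\Delta<0\}$, and on that event every minimizer is bad.

### A.4 Proof of Theorem 2

Put $\bar Y=1+I_T|Y|$. Backward induction in (1) shows that, on $\{I_{t-1}=1\}$, $|U_t^J|\le C\bar Y$ and
$$|U_t^J(a)-U_t^J(a')|\le C\bar Y\sum_{s\ge t}I_{s-1}\big(|q_s-q_s'|+|p_s-p_s'|\big).\tag{9}$$
The term of (3) with weight $\lambda_t$ involves $q_s$ only for $s\ge t$, and then $\lambda_t\le\lambda_s$. Therefore
$$|\ell^J(a)-\ell^J(a')|\le C\bar Y\sum_sI_{s-1}\big(\lambda_s|q_s-q_s'|+|p_s-p_s'|\big).\tag{10}$$

Let $f_a=\ell^J(a)-\ell^J(a_0)$. With $a'=a_0$, the sum in (10) is bounded and has second moment at most $CD(a)$. On $\{I_T=1\}$ it is a function of $Z_T$. Since $\bar Y^k\le k!\,e^{\bar Y}$, Assumption 2 gives $P|f_a|^k\le k!\,C^kD(a)$ for all $k\ge2$.

Apply Bernstein's inequality for such moments, with a union bound over the $\mathcal N$ members of the cover. Since $\log(4\mathcal N/\alpha)\le n\rho^2$, with probability at least $1-\alpha/2$ all of them satisfy
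$$|(P_n-P)f_a|\le C\rho\sqrt{D(a)}+C\rho^2\le\tfrac\epsilon4D(a)+C\rho^2.\tag{11}$$
By Jensen's inequality, $\mathbb E\exp(P_nI_T|Y|)\le\kappa$. By Markov's inequality, with probability at least $1-\alpha/2$,
$$P_n\bar Y\le1+\log(2\kappa/\alpha)\le Cn\rho^2.$$
Work on both events. By (10), replacing a candidate by a member of the cover within distance $1/n$ changes $P_n\ell^J$ by at most $C\rho^2$.

Let $\tilde a$ be such a replacement for $\hat a$, and let $a^*$ be one for a candidate with $d\le\rho$. Then $D(a^*)\le C\rho^2$ and $P_nf_{\tilde a}\le P_nf_{a^*}+C\rho^2$. Lemma 8 and (11) give
$$\tfrac\epsilon2D(\tilde a)-\rho^2\le\mathcal E(\tilde a)\le\mathcal E(a^*)+\tfrac\epsilon4D(\tilde a)+C\rho^2\le\tfrac\epsilon4D(\tilde a)+C\rho^2.$$
Hence $D(\hat a)\le2D(\tilde a)+C/n^2\le C\rho^2$. It follows that $y_t\le C\rho$ and $x_t\le C\rho/\sqrt{\lambda_t}\le C\eta_t$.

For $J=\emptyset$ we have $D(a)\ge\beta^Td(a)^2$, so strict propriety follows from Lemma 8. ∎

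### A.5 Proof of Theorem 3

**(a)** Condition on a training sample for which the conclusion of Theorem 2 holds. Lemma 7, applied to the fully augmented pseudo-outcome with $t=0$, gives
$$|PU_1^\emptyset(\hat a)-\theta|\le C\sum_sx_sy_s\le C\rho_n^{1+1/2^m}.$$
By (9) and Assumption 2,
$$P\{U_1^\emptyset(\hat a)-U_1^\emptyset(a_0)\}^2\le Cd(\hat a)^2\to0.$$
By Chebyshev's inequality, the centered average of this difference over the held-out fold is $o_P(n^{-1/2})$. Summing over folds proves the expansion.

**(b)** Use Appendix A.3 with $t=1$ and $\rho=\rho_n/C_2$, where $C_2$ is large. It provides a law $P$ and candidates $a=(q^g,\pi)$, $a'=(q^{g+\sigma},\pi)$ with $P\Delta\le0$. Both candidates have $p_1=1/2$.

Let $h=\operatorname{sign}(q_1^{g+\sigma}-Q_1)$. This function is odd in $V_0$, so
$$dP^\pm=\{1\pm\rho(1-R_1)h\}\,dP$$
defines two laws whose average is $P$. Choose the sign for which $P^\pm\Delta\le0$.

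The change leaves all regressions and $\pi_2,\dots,\pi_T$ unchanged. It multiplies the density of $S_1$ by $1\pm\rho h/2$ and makes $\pi_1=1/(2\pm\rho h)$. Thus $d(a)\le C\rho\le\rho_n$. Since $n\rho_n^2\to\infty$, the sieve $\{a,a'\}$ is $\rho_n$-accurate at levels tending to zero.

Both candidates have correct propensities after stage 1. By (6), the bias of $U_1^\emptyset$ at either candidate is
$$P^\pm[(1-2\pi_1)(q_1-Q_1)]=\pm\tfrac\rho2\,P[h\,(q_1-Q_1)].$$
At $a$ this is $O(\rho^2)$. At $a'$ its magnitude is
$$\tfrac\rho2P|q_1^{g+\sigma}-Q_1|\ge c\rho^{1+1/2^m},$$
by (7) and the equivalence of norms on a fixed finite set.

Break ties in favor of $a'$. Every observation has probability at least $c_*/2$ under $P^\pm$. As in (8), the first training sample therefore selects $a'$ with probability at least $2/5$. All folds that select $a'$ contribute biases of the same sign, and the others contribute $O(\rho^2)$. The scores are uniformly bounded, so the remaining error is $O_P(n^{-1/2})$. Both $\rho^2$ and $n^{-1/2}$ are $o(\rho^{1+1/2^m})$, which proves the claim. ∎

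### A.6 Two treatment arms and proof of Corollary 4

**Lower bounds.** Use Appendix A.1 for the treated arm. For controls, draw $S$, $R$ and $Y\in\{\pm1\}$ uniformly and independently, and fix the control regression and labeling heads at their true values. The law remains affine, with all probabilities bounded below. The control score has no bias, whatever the fitted $e$. The proofs of Theorems 1 and 3(b) are therefore unchanged.

These laws satisfy the assumptions of Shi and Lyu. For ignorability and missingness at random, draw the potential surrogates and outcomes given $X$ independently of $W$, and then draw $R$ given $(W,X,S)$. For smoothness, note that $(X,S)$ ranges over a fixed finite set. Identity encoders and smooth interpolating heads then have uniformly bounded Sobolev norms of any given order.

**Upper bounds.** Sum the loss (3), $D$ and $\mathcal E$ over the two arms. Lemma 8 and inequality (10) hold for the sums, up to constants, so the proofs of Theorems 2 and 3(a) apply. For $J=\emptyset$, the summed loss equals the sum of (4), up to a term that does not involve the candidate.

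**Proof of Corollary 4.** In proving their rate theorem, Shi and Lyu establish two bounds for their sieve. It approximates all nuisances simultaneously to sup-norm error $O(k_n^{-s})$, and its log covering number at scale $1/n$ is $O(k_n\log^3n)$, where $k_n\asymp(n/\log^3n)^{1/(2s+1)}$.

The sieve is therefore $\rho_n$-accurate at level $1/n$ for
$$\rho_n=C(\log^3n/n)^{s/(2s+1)}=o(n^{-1/4}).$$
The loss (4) does not depend on $\rho_n$. We may thus enlarge $\rho_n$, keeping it $o(n^{-1/4})$, until the gap is at most $\rho_n^2$ with probability tending to one. Theorem 3(a) with $m=0$ then gives
$$\hat\tau-\tau=P_n(\psi_1-\psi_0)+o_P(n^{-1/2}),$$
where $\psi_w$ is the score for arm $w$. The difference $\psi_1-\psi_0$ is the efficient influence function of Kallus and Mao and has variance $V^*$. The central limit theorem completes the proof. ∎
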